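# Exact Channel Simulation for High-Dimensional Gaussians in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In channel simulation, also called relative entropy coding, an encoder who knows a distribution $Q$ must deliver a sample of it to a decoder who knows only a reference distribution $P$. With shared randomness, about $D=\mathrm{KL}(Q\|P)$ bits suffice, but the general schemes take time exponential in $D$. Finding an efficient scheme for multivariate Gaussians is a standing problem in learned compression. We give an exact scheme for product distributions in $n$ dimensions. For diagonal Gaussians with polylogarithmically bounded parameters, it runs in expected time $n^{1+o(1)}$ and sends $D+n^{o(1)}(1+\sqrt D)$ bits on average. The guarantee holds for each individual target, and the decoder needs no information about the means or variances. By comparison, the standard polynomial-time method sends on the order of $D\log\log n/\log n$ extra bits. The exponent $1/2$ in our bound is optimal when the message must fit a fixed budget, even with unlimited computation.

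## 1 Introduction

Many learned compressors represent their input by a distribution. A variational autoencoder maps an image to a Gaussian posterior, a Bayesian network has a Gaussian distribution over its weights, and a diffusion model specifies a Gaussian at each denoising step. Compression then amounts to communicating one sample from that distribution (Havasi et al., 2019; Flamich et al., 2020; Theis et al., 2022). If the two parties share randomness and a reference $P$, a sample from $Q$ can be communicated with $D+O(\log(D+2))$ expected bits (Harsha et al., 2010; Li & El Gamal, 2018).

These schemes search through roughly $2^D$ or more candidates, which is infeasible for an image. The usual remedy is to cut the coordinates into blocks that carry about $k$ bits each. Every block then costs time exponential in $k$ and about $\log k$ extra bits. Polynomial time allows $k=O(\log n)$, so the relative overhead falls only as $\log\log n/\log n$. Flamich (2023) gave a fast scheme for one-dimensional unimodal density ratios and highlighted the multivariate case, especially Gaussians, as an open problem.

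We therefore ask: *Can an exact sample from a high-dimensional Gaussian, unknown to the decoder, be communicated efficiently with polynomially small relative overhead?*

We show that it can when the covariance is diagonal, as it is in the applications above. Our contributions are as follows.

- **A recursion that adapts to the target.** We reduce the simulation of independent, arbitrarily biased bits to smaller problems of the same kind. A potential function bounds the number of subproblems by $n^{o(1)}(1+\sqrt D)$ (Lemma 1). The encoder can therefore afford to describe the whole recursion to the decoder.

- **Exact simulation in almost-linear time.** Every product distribution on $n$ bits can be simulated with $D+n^{o(1)}(1+\sqrt D)$ expected bits in time $n^{1+o(1)}$ (Theorem 1). We extend the scheme to general product distributions (Theorem 2), including Gaussians (Corollary 1), with no discretization error.

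- **Optimality under a fixed budget.** For Gaussians, a bound of the same form holds with probability $1-\epsilon$. A covering argument shows that a fixed budget must be at least $D+\Omega(\sqrt D)$ (Theorem 3).

We do not attain the logarithmic *expected* overhead of the exponential-time schemes. Whether polynomial time permits that remains open.

### 1.1 Related Works

Li (2024) and Sudan et al. (2020) survey channel simulation. Agustsson & Theis (2020) show that no efficient scheme handles all targets unless $\mathrm{RP}=\mathrm{NP}$, so some structure is necessary. Beam search (Flamich et al., 2020) and space partitioning (He et al., 2024) speed up the candidate search, but do not guarantee exactness, polynomial time and near-optimal length together. Rotated dithered quantization (Kobus et al., 2024) simulates Gaussians approximately, with overhead linear in the dimension for a fixed base lattice.

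The closest work uses polar codes (Arıkan, 2009). Sriramu et al. (2024) simulate $n$ independent uses of a symmetric binary-output channel in time $O(n\log n)$ at an asymptotically optimal rate. Polar codes also give approximate simulation of discrete memoryless channels (Chou et al., 2018) and lossy compression of binary and Gaussian sources (Korada & Urbanke, 2010; Liu et al., 2021). With large kernels, their gap to capacity falls as $n^{-1/2+\epsilon}$ (Fazeli et al., 2021; Guruswami et al., 2020; Wang & Duursma, 2021), and Wang (2021) obtains the analogous result for lossy compression. These guarantees concern a memoryless model that is known when the code is designed.

We take four ideas from this literature: recursive linear transforms, large random kernels, analysis by a concave potential, and pruning of easy subtrees (Alamdar-Yazdi & Kschischang, 2011). One of our base cases is a step of slice sampling (Neal, 2003). Our new ingredient is a potential inequality for an arbitrary list of biases, which lets the encoder build and transmit the pruned tree as it samples. To our knowledge, no earlier polynomial-time scheme has polynomially small relative overhead for arbitrary product targets unknown to the decoder.

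## 2 Preliminaries

Logarithms are in base two, $n\ge2$, and $C$ denotes an absolute constant that may change from line to line. For a target $Q\ll P$, write
$$\iota(z)=\log\frac{dQ}{dP}(z),\qquad D=\mathbb E_Q[\iota(Z)].$$
We assume $D<\infty$ and write $x_+=\max(x,0)$.

### 2.1 Background on Channel Simulation

**Definition 1 (Exact Scheme).** The encoder and decoder know $P$ and share randomness independent of $Q$. The encoder receives $Q$, may use private randomness, and sends a self-delimiting message of $\ell$ bits. The decoder outputs $Z$. The scheme is *exact* if $Z\sim Q$. Its *excess* is
$$\Delta=\mathbb E\big[(\ell-\iota(Z))_+\big].$$

An exact scheme satisfies $\mathbb E\ell\le D+\Delta$. Bounding $\Delta$ will also give us tail bounds on $\ell$.

We count real arithmetic operations and random draws at unit cost. Shared randomness is addressable, so the decoder can read one candidate without generating the preceding ones.

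For product distributions on $\mathbb R^n$, let $F_i^{-1}$ be the quantile function of $P_i$, and set
$$r(u)=\prod_{i=1}^n\frac{dQ_i}{dP_i}\big(F_i^{-1}(u_i)\big),\qquad u\in(0,1)^n.$$
If $U$ has density $r$, then $Z=(F_i^{-1}(U_i))_i$ has law $Q$, and $\iota(Z)=\log r(U)$. We assume that the encoder can compute, at unit cost, the value of each factor and its integral, supremum and infimum over a dyadic interval. The decoder can evaluate $F_i^{-1}$. For Gaussians, these operations need only elementary functions, the normal distribution function and its inverse.

**Definition 2 (Resolution).** Let $K(u)$ be the least $k\ge0$ such that $\sup r\le2\inf r$ on the dyadic cube of side $2^{-k}$ containing $u$. The *resolution* of the target is $\bar K=1+\mathbb E_{U\sim r}K(U)$.

Resolution measures the number of binary digits needed per coordinate. It is $O(\log n)$ for Gaussians with bounded parameters.

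**Goals:** We seek one exact scheme, designed without knowledge of $Q$, whose time is almost linear in $n$ and whose excess is about $\sqrt D$.

## 3 Main Theoretical Contributions

We first treat independent bits with a uniform reference. General coordinates are then simulated one binary digit at a time.

### 3.1 Random Splitting

**Definition 3 (Random Split).** Let $q$ be a product distribution on $\mathbb F_2^N$, and let $B\ge2$ divide $N$.

1. Partition the coordinates uniformly at random into $N/B$ ordered groups of size $B$.
2. For each group $g$, independently draw a uniform invertible matrix $G_g\in\mathbb F_2^{B\times B}$.
3. For an independent $Z\sim q$, put $U^g=G_gZ^g$, where $Z^g$ is the restriction of $Z$ to group $g$.

The $j$-th *layer* is $U_j=(U_j^g)_g$. The $j$-th *child* $q^{(j)}$ is its conditional law given the partition, the matrices and the layers $U_1,\dots,U_{j-1}$.

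The groups remain independent under this conditioning, so every child is a product distribution on $N/B$ bits. Its parameters can be computed by enumerating $2^B$ strings per group. Sampling the layers in order and inverting the matrices produces a sample of $q$.

### 3.2 A Measure of Difficulty With Guarantees on Code Length

#### 3.2.1 Proposed Measure: Potential

**Definition 4 (Potential).** For a product distribution $q$ on $N$ bits, let $\beta_i=q_i(0)-q_i(1)$ be the bias of bit $i$. Define
$$a(q)=\sum_i\beta_i^2,\qquad b(q)=N-a(q),\qquad \Psi(q)=\sqrt{\min\{a(q),b(q)\}}.$$

When $a(q)\le1$, a short search through uniform candidates yields a sample. When $b(q)\le1$, the sample is nearly deterministic, and sending it verbatim wastes few bits. We split only in the remaining case, where $\Psi(q)>1$.

#### 3.2.2 Code Length Guarantee

**Theorem 1 (Independent Bits).** *There is a function $\omega(n)\ge1$, with $\omega(n)=n^{O(\log\log\log n/\log\log n)}$ as $n\to\infty$, for which the following holds. For $P$ uniform on $\{0,1\}^n$, there is a scheme that is exact for every product target $Q$ and has*
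$$\Delta\le\omega(n)\big(1+\sqrt D\big).$$
*The expected encoding time is $n\,2^{O(\sqrt{\log n})}$, and the expected decoding time is $n\,\mathrm{polylog}(n)$.*

**Intuition Behind Our Result:** Random parities of a group look uniform until their number reaches the information content of its sample. After that point, further parities are almost determined. The location of this transition fluctuates by about $\sqrt B$, so only about $\sqrt B$ children remain difficult. Each has $B$ times fewer coordinates than its parent, and hence about $\sqrt B$ times less potential. The total potential is thus nearly preserved.

*Proof Sketch:* Two lemmas control the splits and the base cases.

**Lemma 1 (Potential Inequality).** *There is an absolute constant $C_0\ge2$ such that every random split satisfies*
$$\mathbb E\sum_{j=1}^B\Psi\big(q^{(j)}\big)\le C_0(\log B)^2\,\Psi(q).$$

**Lemma 2 (Base Cases).** *A product distribution on $N$ bits with $\Psi(q)\le1$ can be simulated exactly with excess $O(\log(2N))$ in expected time $N\,2^{O(\sqrt{\log(2N)})}$.*

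The initial potential is at most $\sqrt{2D}$. For $B$ about $\sqrt{\log n}$, the losses in Lemma 1 multiply to $n^{o(1)}$ over all levels. Every split has potential greater than one, so the expected number of calls is $n^{o(1)}(1+\sqrt D)$. Each call contributes $O(\log n)$ excess. Appendices B and C give the full proofs.

#### 3.2.3 Gaussian and Other Product Targets

**Theorem 2 (Product Targets).** *There is a scheme that is exact for all product distributions $P,Q$ on $\mathbb R^n$ with finite resolution $\bar K$ and has*
$$\Delta\le C\omega(n)\Big(\bar K+\sqrt{\bar KD}\Big).$$
*Its expected running time is $\bar K\,n\,2^{O(\sqrt{\log n})}$.*

**Corollary 1 (Gaussians).** *Let $P=\mathcal N(0,I_n)$ and $Q=\mathcal N(\mu,\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2))$. Then*
$$\bar K\le C\Big(\|\mu\|_\infty^2+(1+\sigma_{\max}^2)\log n+\big(\log(1/\sigma_{\min})\big)_+\Big).\tag{1}$$
*Suppose $\|\mu\|_\infty$, $\sigma_{\max}$ and $\log(1/\sigma_{\min})$ are at most $\mathrm{polylog}(n)$. Then the scheme outputs an exact sample in expected time $n^{1+o(1)}$, and:*

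1. *$\mathbb E\ell\le D+n^{o(1)}(1+\sqrt D)$.*
2. *For each fixed $\epsilon>0$, we have $\ell\le D+n^{o(1)}(1+\sqrt D)$ with probability at least $1-\epsilon$.*

Both results are proved in Appendix D. In particular, the expected length is at most $(1+\delta)D$ once $D\ge n^{o(1)}/\delta^2$, for any $\delta\in(0,1]$. The running time does not depend on $\delta$.

**Remark 1 (Finite Alphabets).** Suppose every symbol has reference probability at least $p_{\min}$. Given $Z_i$, the variable $U_i$ is uniform on an interval of length at least $p_{\min}$, on which its factor of $r$ is constant. Hence $\Pr(K>k)\le2n2^{-k}/p_{\min}$, and $\bar K=O(\log(n/p_{\min}))$.

**Remark 2 (Several Stages).** In hierarchical autoencoders and diffusion models, the target and reference at each stage are products conditionally on the earlier stages. Apply Theorem 2 stage by stage. By the chain rule and Cauchy–Schwarz, the same bound holds with $D$ the total divergence and $\bar K$ the sum of the expected resolutions.

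### 3.3 Impossibility Under a Smaller Budget

Suppose every message must have at most $L$ bits, and the output may differ from $Q$ by $\epsilon$ in total variation. Truncate our message at $L$ bits, and let the decoder output zero if the message is incomplete. By Corollary 1, the budget
$$L=D_0+n^{o(1)}\big(1+\sqrt{D_0}\big)$$
suffices for all targets in that corollary with $D\le D_0$. No scheme can lower the exponent $1/2$.

**Theorem 3 (Budget Lower Bound).** *Fix $\epsilon\in(0,1/2)$. Consider the targets $\mathcal N(\mu,I_n/2)$ with $\|\mu\|_2^2=n/2$ and $\|\mu\|_\infty\le\log n$. Each has $D=n/2$ relative to $\mathcal N(0,I_n)$. For large $n$, any scheme that simulates all of them within total variation $\epsilon$ using at most $L$ bits has*
$$L\ge D+c_\epsilon\sqrt D,$$
*where $c_\epsilon>0$ depends only on $\epsilon$.*

Second-order converses of this kind are standard; see Cao et al. (2024) for discrete channels. Appendix E gives a direct proof for this family.

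## 4 Generating Samples Using the Potential

Set
$$B=\big\lceil\sqrt{\log n}\,\big\rceil+1,\qquad h=\lceil\log n/\log B\rceil,\qquad N_0=B^h<Bn.$$
Pad a target on $n$ bits with uniform bits to length $N_0$, and discard the padding from the output. This changes neither $D$ nor $\iota$. Each position in the recursion tree has its own independent shared randomness.

**Algorithm 1: Simulating Independent Bits**

*Input:* A product distribution $q$ on $N$ bits, where $N$ is a power of $B$.

Send a two-bit tag identifying the first case that applies, and carry it out.

1. **Verbatim, if $b(q)\le1$.** Draw $Z\sim q$ privately. Send and return its $N$ bits.
2. **Search, if $a(q)\le1$.** Put $\rho(z)=2^Nq(z)$. Privately draw $Z^*\sim q$ and then $V$ uniformly from $(0,\rho(Z^*))$. Let $Y_1,Y_2,\dots$ be shared uniform strings, and let $J$ be the first index with $\rho(Y_J)>V$. Examine at most $N^2$ candidates, and send one bit indicating whether $J\le N^2$.
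   - If so, send $J$ in a prefix code of length at most $2\log J+1$ and return $Y_J$.
   - Otherwise, send and return $Z^*$.
3. **Split, otherwise.** Read the partition and matrices of Definition 3 from the shared randomness. For $j=1,\dots,B$, compute $q^{(j)}$ and call the algorithm on it to obtain $U_j$. Return the string with $Z^g=G_g^{-1}U^g$.

The first case always applies when $N=1$, so the recursion terminates. The decoder follows the tags, recovers the outputs at the leaves and inverts the matrices. It never computes a probability under $q$.

**Algorithm 2: Simulating a Product Density**

*Input:* The density $r$ of Section 2.1.

1. Start with the whole unit cube.
2. Send one bit indicating whether $\sup r\le2\inf r$ on the current cube.
3. If the condition fails, use Algorithm 1 to sample the next binary digit of all $n$ coordinates from their conditional law. Move to the resulting subcube and return to Step 2.
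4. If it holds, read shared uniform points $Y$ of the current cube. Accept each with probability $r(Y)/\sup r$, using private randomness and the supremum over that cube. Send the index of the first accepted point $U$ in unary. Both parties output $(F_i^{-1}(U_i))_i$.

## 5 Discussion

Exact simulation of product targets is possible in almost-linear time with an overhead of about $\sqrt D$, and it needs no statistical model of the targets that the encoder will meet. For Gaussians under a fixed budget, this determines the exponent of the second-order term.

**Limitations and Broader Impact:** The factor $\omega(n)$ may be large at practical dimensions, and we have not evaluated the scheme empirically. The Gaussian guarantee uses exact real arithmetic and a diagonalizing basis known to both parties. For expected length, a gap remains between our overhead and the logarithmic overhead attainable in exponential time. The message may also reveal more about $Q$ than the sample does, so a privacy guarantee for the sample does not automatically cover the message.

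## A Relevant Inequalities

We use the following standard facts.

**Parseval.** For a distribution $\pi$ on $\mathbb F_2^k$, put $\hat\pi(v)=\mathbb E_\pi(-1)^{v\cdot Z}$. Then
$$\sum_v\hat\pi(v)^2=2^k\sum_z\pi(z)^2.$$

**Divergence bounds.** Measured in nats, the divergence of $\pi$ from uniform is at most its $\chi^2$-divergence, which equals $\sum_{v\ne0}\hat\pi(v)^2$. For a single bit of bias $\beta$, it is at least $\beta^2/2$ by Pinsker's inequality.

**Maclaurin.** If $k$ numbers are drawn without replacement from a nonnegative list with average $\bar x$, their expected product is at most $\bar x^k$.

**Hoeffding.** If $\sum_i\beta_i^2\le1$ and the $\xi_i$ are independent uniform signs, then $\Pr(\sum_i\beta_i\xi_i>t)\le e^{-t^2/2}$ for $t\ge0$.

**Random matrices.** Let $G\in\mathbb F_2^{B\times B}$ be uniform among invertible matrices. Given its first $j-1$ rows, row $j$ is uniform outside their span. A fixed nonzero vector lies in the span of the first $j$ rows with probability $\frac{2^j-1}{2^B-1}\le2^{j-B}$. It is orthogonal to all of these rows with probability $\frac{2^{B-j}-1}{2^B-1}\le2^{-j}$.

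**Spherical caps.** A cap of angular radius $\theta\le\pi/2$ on the unit sphere of $\mathbb R^n$ has normalized measure at most $(\sin\theta)^{n-1}$.

## B Proof of Lemma 1

Put $\alpha=a(q)/N$ and $m=\min(\alpha,1-\alpha)$, so that $\Psi(q)=\sqrt{Nm}$.

Consider one random group. In this appendix, $\nu$ denotes its product law, $Z\sim\nu$ its $B$ bits, $G$ its matrix, and $U=GZ$. Let $s_j$ be the expected squared bias of $U_j$ conditionally on the group, $G$ and $U_{<j}$. Put $t_j=\min(s_j,1-s_j)$.

We have $\mathbb Ea(q^{(j)})=(N/B)s_j$ and $\mathbb Eb(q^{(j)})=(N/B)(1-s_j)$. Jensen's inequality gives $\mathbb E\Psi(q^{(j)})\le\sqrt{(N/B)t_j}$. It therefore suffices to prove
$$\sum_{j=1}^B\sqrt{t_j}\le C(\log B)^2\sqrt{Bm}.\tag{2}$$

### B.1 Two Estimates for a Random Parity

**Late parities are predictable.** Choose any ordering of $\mathbb F_2^B$ that depends only on the group, and let $R(z)$ count the predecessors of $z$. Guess $Z$ to be the first string consistent with $U_{<j}$. Given the group and $Z$, each predecessor is consistent with probability at most $2^{1-j}$. A correct guess determines $U_j$.

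A bit whose less likely value has probability $p$ has prediction error at least $p$, and satisfies $1-\beta^2=4p(1-p)\le4p$. Hence
$$1-s_j\le4\,\mathbb E\min\{1,\,2^{1-j}R(Z)\}.\tag{3}$$

**Early parities are nearly uniform.** Condition on the group, the first $j-1$ rows and $U_{<j}$. Let $\pi$ be the posterior of $Z$. Revealing the later rows does not change $\pi$. Row $j$ is uniform on a set of at least $2^{B-1}$ vectors, and the bias of $U_j$ is $\hat\pi$ evaluated at that row. Parseval gives
$$s_j\le2\,\mathbb E\sum_z\pi(z)^2=2\,\mathbb E\pi(Z).$$

Put $I=-\log\nu(Z)$, and let $M$ be the $\nu$-mass of the strings consistent with $U_{<j}$. Then $\pi(Z)=2^{-I}/M\le1$. Since $U_{<j}$ takes at most $2^{j-1}$ values, $\mathbb E[1/M]\le2^{j-1}$. Separating the events $I<\gamma$ and $I\ge\gamma$ gives, for every real $\gamma$,
$$s_j\le2\Pr(I<\gamma)+2^{j-\gamma}.\tag{4}$$

We now prove (2) in three cases. Write $p_i=\min\{q_i(0),q_i(1)\}$, and note that $p_i\le(1-\beta_i^2)/2$.

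### B.2 The Case $Bm\ge1$

For each of the $N$ original coordinates, let $X_i$ be minus the logarithm of the probability of its sampled value. Then
$$\mathbb E(X_i-1)^2=\sum_{\pm}\frac{1\pm\beta_i}{2}\log^2(1\pm\beta_i)\le C\beta_i^2,$$
because the sum is bounded on $[-1,1]$ and is $O(\beta_i^2)$ near zero. Also,
$$\mathbb EX_i^2\le p_i\log^2(1/p_i)+2p_i\le C(p_i+1/B)\log^2B.$$
The last step is immediate for $p_i\ge1/B$. For $p_i=u/B$ with $u<1$, it follows from the boundedness of $u\log^2u$.

The variable $I$ is the sum of the $X_i$ over $B$ indices drawn without replacement. The covariance of two summands equals the covariance of two draws without replacement from the list $(\mathbb EX_i)_i$, which is nonpositive. Use the first moment bound if $m=\alpha$, and the second if $m=1-\alpha$. Since $1/B\le m$, both give
$$\operatorname{Var}I\le v^2,\qquad v=C\sqrt{Bm}\,\log B\ge1.$$

Let $d_j=|j-\mathbb EI|$ and $\gamma=(j+\mathbb EI)/2$. If $j<\mathbb EI$, then (4) and Chebyshev's inequality give
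$$s_j\le8v^2/d_j^2+2^{-d_j/2}.$$
If $j>\mathbb EI$, order the strings by decreasing probability, so that $R(Z)\le2^I$. Separating the events $I>\gamma$ and $I\le\gamma$ in (3) gives
$$1-s_j\le16v^2/d_j^2+8\cdot2^{-d_j/2}.$$
Thus $\sqrt{t_j}\le Cv/d_j$ whenever $d_j\ge1$. At most two indices have $d_j<1$. Summing the harmonic series yields $\sum_j\sqrt{t_j}\le Cv\log B$, which is (2).

### B.3 The Case $Bm<1$ and $m=\alpha$

By Pinsker's inequality and the chain rule, $s_j$ is at most twice the expected divergence, in nats, of the law of $U_{\le j}$ from uniform. Here the law is conditional on the group and $G$. Let $S_j$ be the span of the first $j$ rows. The $\chi^2$ bound gives
$$s_j\le2\,\mathbb E\sum_{x\in S_j\setminus\{0\}}\hat\nu(x)^2\le2\cdot2^{j-B}\,\mathbb E\Big[\prod_{i\in\text{group}}(1+\beta_i^2)-1\Big].$$
By Maclaurin's inequality, the last expectation is at most $(1+\alpha)^B-1\le2B\alpha$. Hence $s_j\le4\cdot2^{j-B}Bm$. Summing a geometric series gives $\sum_j\sqrt{t_j}\le C\sqrt{Bm}$.

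### B.4 The Case $Bm<1$ and $m=1-\alpha$

Put $\lambda=Bm<1$. Fix a coordinatewise most likely string of the group, and let $W$ be the Hamming distance of $Z$ from it. The average of the $p_i$ is at most $m$. A union bound and Maclaurin's inequality give, for $w\ge1$,
$$\Pr(W=w)\le\binom Bw m^w\le\frac{\lambda}{w!}.$$

Order the strings by their distance from the most likely one. Then $R(Z)=0$ when $W=0$, and $R(Z)\le(B+1)^W$ always. By (3),
$$t_j\le4\lambda\sum_{w\ge1}\frac{\min\{1,\,2^{1-j}(B+1)^w\}}{w!}.$$
Take square roots term by term and sum over $j$:
$$\sum_j\sqrt{t_j}\le2\sqrt\lambda\sum_{w\ge1}\frac{w\log(B+1)+5}{\sqrt{w!}}\le C\sqrt\lambda\,\log B.$$
This establishes (2) in the last case. ∎

## C Proof of Code Length Guarantee

For a distribution $q$ on $N$ bits, write $\iota_q(z)=\log(2^Nq(z))$.

### C.1 Proof of Lemma 2

**Verbatim case.** The output is exact, and $\ell-\iota_q(Z)=2-\log q(Z)\ge0$. The excess is therefore $2+H(q)$, where $H$ is entropy. We have $\sum_ip_i\le b(q)/2\le1/2$. By concavity and monotonicity of the binary entropy $H_2$ on $[0,1/2]$,
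$$H(q)\le NH_2\big(1/(2N)\big)\le\tfrac12\log(2eN).$$
The time is $O(N)$.

**Search case: exactness.** The pair $(Z^*,V)$ has density $2^{-N}\mathbf 1\{0<v<\rho(z)\}$. Thus $V$ has density $w(v)=\Pr(\rho(Y_1)>v)$, and given $V$, the string $Z^*$ is uniform on the set $\{\rho>V\}$. Given $V$ and $J$, both $Y_J$ and $Z^*$ are uniform on this set. The output consequently has the same law as $Z^*$, which is $q$.

**Search case: length and time.** We can write $\rho(Y_1)=\prod_i(1+\beta_i\xi_i)\le\exp(\sum_i\beta_i\xi_i)$ for independent uniform signs $\xi_i$. Since $a(q)\le1$, Hoeffding's inequality gives $w(v)\le e^{-(\ln v)^2/2}$ for $v\ge1$.

For an integer $t\ge1$ and $\theta\in(0,1]$, we have $w(1-w)^t\le\min(w,1/t)\le w^\theta t^{\theta-1}$. Integrating, with the substitution $v=e^u$ on $v\ge1$, gives
$$\Pr(J>t)=\int_0^\infty w(v)(1-w(v))^t\,dv\le c_\theta t^{\theta-1},\qquad c_\theta=1+\sqrt{2\pi/\theta}\,e^{1/(2\theta)}.\tag{5}$$

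With $\theta=1/2$, this gives $\Pr(J>t)\le11/\sqrt t$. Hence $\mathbb E\log J=O(1)$, and the fallback costs $N\Pr(J>N^2)\le11$ expected bits. So $\mathbb E\ell=O(1)$. Moreover,
$$\mathbb E(-\iota_q(Z))_+=\mathbb E\big[\rho(Y_1)\,(-\log\rho(Y_1))_+\big]\le1.$$
The excess is therefore $O(1)$.

By (5), the expected number of candidates examined is at most $1+c_\theta N^{2\theta}/\theta$. For $\theta=1/\sqrt{\log(2N)}$, this is $2^{O(\sqrt{\log(2N)})}$. Each candidate takes $O(N)$ operations. ∎

### C.2 Proof of Theorem 1

**Exactness.** We claim that, conditionally on everything preceding a call, its output has its input distribution. Each call uses fresh randomness, so Lemma 2 proves this at a leaf. At a split, induction shows that every layer has the conditional law in Definition 3. Given the partition and matrices, the layers therefore have the joint law of $(G_gZ^g)_g$ with $Z\sim q$. Inverting the matrices proves the claim. It also follows that the children generated by the algorithm have the distribution analyzed in Lemma 1.

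**Number of calls.** Put $\Lambda=C_0\log^2B\ge2$. Pinsker's inequality bounds the potential at the root by $\sqrt{2D}$. Applying Lemma 1 conditionally at each split shows that the expected total potential at depth $t$ is at most $\Lambda^t\sqrt{2D}$.

Every split has potential greater than one and depth less than $h$. The expected number of splits is thus at most $\sum_{t<h}\Lambda^t\sqrt{2D}\le\Lambda^h\sqrt{2D}$. Consequently,
$$\mathbb E[\text{number of calls}]\le1+B\Lambda^h\sqrt{2D}.\tag{6}$$

**Excess.** At a split, invertibility and the chain rule for probabilities give $\iota_q(Z)=\sum_j\iota_{q^{(j)}}(U_j)$. Iterating this identity yields
$$\ell-\iota(Z)=2\cdot(\text{number of splits})+\sum_{\text{leaves }x}(\ell_x-\iota_x),$$
where $\ell_x$ and $\iota_x$ are the message length and log-density ratio at leaf $x$.

Whether a position in the tree is a leaf, and its input if so, are determined before its own randomness is used. Lemma 2 therefore applies conditionally to each term. Together with (6), it gives
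$$\Delta\le C\log(2N_0)\big(1+B\Lambda^h\sqrt{2D}\big).$$
Take $\omega(n)=CB\Lambda^h\log(2N_0)$ with $C$ large enough. Since $\log\Lambda=O(\log\log\log n)$ and $h=O(\log n/\log\log n)$, this function has the stated growth.

**Time.** The input lengths at each depth sum to at most $N_0$, so all splits together take $hN_02^B\mathrm{poly}(B)$ expected operations. The leaf lengths sum to exactly $N_0$. By Lemma 2, the leaves take $N_02^{O(\sqrt{\log n})}$ expected operations. The decoder performs no enumeration or search, and takes $hN_0\,\mathrm{poly}(B)$ expected operations. ∎

## D Proofs for Product Targets

### D.1 Proof of Theorem 2

A product density conditioned on a dyadic cube is still a product, so each call to Algorithm 1 has a valid input. By Theorem 1, the successive cubes have the law of the cubes containing a sample from $r$. The procedure stops after $K$ rounds, which is finite almost surely. Rejection sampling then produces the correct conditional law within the last cube. The output is therefore exact.

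Let $\kappa_k\ge0$ be the divergence from uniform of the $k$-th vector of digits, conditionally on the earlier digits. The chain rule and data processing give $\sum_{k\le k_0}\mathbb E\kappa_k\le D$ for every $k_0$. In particular, $\mathbb E\sum_{k\le K}\kappa_k\le D$.

Let $\ell_k$ and $\iota_k$ be the message length and log-density ratio in round $k$. The event $K\ge k$ is determined before that round. Theorem 1 and Cauchy–Schwarz give
$$\mathbb E\sum_{k\le K}(\ell_k-\iota_k)_+\le\omega(n)\,\mathbb E\sum_{k\le K}\big(1+\sqrt{\kappa_k}\big)\le\omega(n)\Big(\mathbb EK+\sqrt{D\,\mathbb EK}\Big).$$

The sum $\sum_{k\le K}\iota_k$ is the logarithm of the average of $r$ on the last cube. By the stopping rule, it is at most $\log r(U)+1$. The stopping flags cost $K+1$ bits. The final rejection sampler accepts with probability at least $1/2$, so it costs at most two bits and two trials in expectation. Adding these contributions proves the bound on $\Delta$. Summing the conditional expected time of the rounds proves the time bound. ∎

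### D.2 Proof of Corollary 1

Let $Z\sim Q$ and $M=\|Z\|_\infty$, and let $\varphi$ be the standard normal density. On $[-M-1,M+1]$, the derivative of $\ln(dQ_i/dP_i)$ is $z-(z-\mu_i)/\sigma_i^2$. Its absolute value is at most
$$A=M+1+\frac{M+1+\|\mu\|_\infty}{\sigma_{\min}^2}.$$

Put $\delta=(\ln2)/(2nA)\le1$. If $2^{-k}\le\delta\varphi(M+1)$, the quantile map sends the depth-$k$ dyadic interval containing $U_i$ into $[Z_i-\delta,Z_i+\delta]$. The oscillation of $\ln r$ on the cube is then at most $2nA\delta=\ln2$. Hence
$$K\le C\big(1+M^2+\log(nA)\big).$$
The Gaussian maximal inequality gives $\mathbb EM^2\le2\|\mu\|_\infty^2+C\sigma_{\max}^2\log n$. This proves (1). The time bound and the first assertion follow from Theorem 2.

For the second assertion, write $Z_i=\mu_i+\sigma_ig_i$ with $g_i$ standard normal. In nats, coordinate $i$ contributes to $\iota(Z)$ a term with
$$\text{mean }\tfrac12\big(\mu_i^2+\sigma_i^2-1-\ln\sigma_i^2\big),\qquad\text{variance }\mu_i^2\sigma_i^2+\tfrac12(\sigma_i^2-1)^2.$$
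Since $s-1-\ln s\ge(s-1)^2/(2\max(1,s))$ for $s>0$, independence gives $\operatorname{Var}\iota(Z)\le C(1+\sigma_{\max}^2)D$. By the inequalities of Chebyshev and Markov, with probability at least $1-\epsilon$,
$$\ell\le D+\sqrt{2\operatorname{Var}\iota(Z)/\epsilon}+2\Delta/\epsilon.$$
Under the stated parameter bounds, the right side is $D+n^{o(1)}(1+\sqrt D)$. ∎

## E Proof of Theorem 3

Let $\theta(z,\mu)$ be the angle between $z$ and $\mu$. For a constant $t>0$, define
$$A_\mu=\{z\ne0:\cot\theta(z,\mu)\ge1+t/\sqrt n\}.$$
Under $Q_\mu=\mathcal N(\mu,I_n/2)$, the cotangent has the law of $(\sqrt n+g)/\chi$. Here $g$ is standard normal, and $\chi$ is an independent chi variable with $n-1$ degrees of freedom. The central limit theorem gives
$$\sqrt n(\cot\theta-1)\Rightarrow\mathcal N(0,3/2).$$
Since $\epsilon<1/2$, we can fix $t,\eta>0$ such that $Q_\mu(A_\mu)\ge\epsilon+2\eta$ for all large $n$.

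Draw $\mu$ uniformly from the sphere of radius $\sqrt{n/2}$. By the cap bound and a union bound, $\|\mu\|_\infty\le\log n$ with probability $1-o(1)$. The decoder's output must therefore lie in $A_\mu$ with probability at least $\eta$ for large $n$.

Now fix all randomness available to the decoder, which is independent of $\mu$. It has fewer than $2^{L+1}$ possible outputs. By the cap bound and the identity $\sin^2\theta=1/(1+\cot^2\theta)$, each of them lies in $A_\mu$ with probability at most $(2+2t/\sqrt n)^{-(n-1)/2}$. Thus
$$\eta\le2^{L+1}\big(2+2t/\sqrt n\big)^{-(n-1)/2}.$$
Taking logarithms gives
$$L\ge\frac n2+\frac{n-1}{2}\log\Big(1+\frac t{\sqrt n}\Big)-O_\epsilon(1)\ge D+c_\epsilon\sqrt D$$
for large $n$. ∎
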